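# Gossip Recombines Models: Global Optimization by Stochastic Gradient Push in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip is usually treated as a cheap approximation to AllReduce, and its theory aims to show that little is lost. We prove that inexact averaging can be exponentially more powerful than exact averaging. Suppose that the loss decouples along unknown orthogonal subspaces. Stochastic Gradient Push (SGP), with a constant step-size and a communication schedule fixed in advance, then returns a model that is nearly as good *in each subspace* as the best initial model in that subspace. It never evaluates the loss and never identifies the subspaces. When the subspaces have bounded dimension, SGP therefore approaches the global minimum with polynomially many nodes and iterations. For one-dimensional subspaces with quadratic growth, a static directed ring suffices. We exhibit $d$-dimensional objectives that this ring solves with $\mathrm{poly}(d)$ samples, while AllReduce SGD needs $e^{\Omega(\sqrt d)}$ iterations, even with annealing and restarts.

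## 1. Introduction

Data-parallel training keeps one copy of a model on every node and reconciles the copies by averaging. AllReduce computes the average exactly. Gossip methods exchange models with a few peers and leave some disagreement behind. Assran et al. (2019) showed that SGP, which gossips over directed and time-varying graphs, finds stationary points at the rate of parallel SGD. They also observed that it trains better models within a given time budget.

In that analysis, and in most later ones, disagreement is an error term. Such bounds can show that gossip is cheaper per iteration and not much worse. They leave open whether inexact averaging can efficiently solve problems that SGD with exact averaging cannot.

We show that it can. Consider a chain of gossiping nodes stretched between two models in different basins. The boundary between the basins moves along the chain, and the basin with lower loss takes over. Mixing acts identically in every direction of parameter space, so this contest runs separately in every subspace on which the loss decouples. The network inherits each part of its model from the parent that is better on that part.

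This yields three contributions.

1) On a static directed ring, SGP finds the global minimizer of a sum of smooth univariate functions with quadratic growth, written in an unknown orthonormal basis. The numbers of nodes and iterations are polylogarithmic in $d$ and polynomial in the other parameters.

2) We give a directed, time-varying schedule that recombines models over subspaces of any dimension, with bounded-variance gradients and heterogeneous data. Its relative accuracy does not depend on $d$. Without any decoupling, it still matches the best initial model.

3) We prove an exponential lower bound for AllReduce SGD on objectives that the ring solves in polynomial time.

As an illustration, a shifted and rotated Rastrigin function has exponentially many local minima. If the shift is bounded in each hidden coordinate, a ring started from $O(\log d)$ random models enters the basin of the global minimizer after $\mathrm{polylog}(d)$ gradient evaluations in total. Forming a single Hessian by finite differences already takes $d$ evaluations.

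## 2. Preliminaries

**Problem formulation.** A network of $n$ nodes minimizes $f=\frac1n\sum_i f_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E F_i(x;\xi_i)$. Node $i$ can sample unbiased gradients $\nabla F_i(x;\xi_i)$, independently across iterations. We write $f^*=\min f$.

**Stochastic Gradient Push.** We use the algorithm of Nedić & Olshevsky (2016) and Assran et al. (2019) without modification. Starting from $w_i^{(0)}=1$ and $x_i^{(0)}=z_i^{(0)}$, it iterates

$$
x_i^{(k+1)}=\sum_j p^{(k)}_{ij}\big(x_j^{(k)}-\gamma g_j^{(k)}\big),\qquad
w_i^{(k+1)}=\sum_j p^{(k)}_{ij}w_j^{(k)},\qquad
z_i^{(k+1)}=\frac{x_i^{(k+1)}}{w_i^{(k+1)}} .
$$

Here $g_j^{(k)}=\nabla F_j(z_j^{(k)};\xi_j^{(k)})$, and each matrix $P^{(k)}$ is column stochastic. We call $z_i$ the *model* of node $i$. Each model takes a gradient step of size $\gamma/w_i$ and is then replaced by a convex combination of models. A node of weight $w$ *sends weight* $t$ to a peer by using the mixing coefficient $t/w$.

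**Blocks.** Suppose that $\mathbb R^d$ is an orthogonal sum of subspaces $V_1,\dots,V_B$, with projections $\Pi_b$, and that

$$
f(x)=f^*+\sum_{b=1}^B\varphi_b(\Pi_bx),\qquad \min\varphi_b=0. \tag{1}
$$

We call the $V_b$ *blocks*. They are unknown to the algorithm. Every $f$ has this form with $B=1$.

**Seeds.** The $n=NM$ nodes are split into $N\ge2$ groups of size $M$. Group $g$ starts from a model $\mathsf x_g$, called its *seed*. A *recombination* takes its component in each block from some seed. There are $N^B$ such choices, and the best has loss $f^*+\sum_b\min_g\varphi_b(\Pi_b\mathsf x_g)$.

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 3. Gossip Schedules That Recombine

**Directed ring.** In every iteration, node $i$ keeps half of its weight and sends half to node $i+1 \bmod n$. All weights stay equal to $1$. The groups are arcs of $M$ consecutive nodes.

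**Merge schedule.** For general blocks we start from the directed exponential graph of Assran et al., with a group in place of each node. In stage $j$, group $g$ hears from group $g-2^j \bmod N$ and merges the two models as in Algorithm 1.

Fix an integer $q\ge2$. Let $M=q^3$ and $m=M-1$, and number the members of a group $0,\dots,m$. Define two weights and the step-size by

$$
w_+=q^9w_-,\qquad w_++mw_-=M,\qquad \gamma=q^{-9}w_-/L,
$$

where $L$ is the smoothness constant.

> **Algorithm 1: mixing schedule for SGP**
>
> Run one iteration that averages within each group. Then, for $j=0,\dots,\lceil\log_2N\rceil-1$, every group $g$ does the following.
>
> 1. **Spread.** Let $b$ be the common model of group $g$, and $a$ that of group $g-2^j$. Redistribute weight so that member $0$ has weight $w_+$, the others have weight $w_-$, and member $i$ has model $b+(1-i/q^2)_+(a-b)$.
> 2. **Relax.** Draw $\tau$ uniformly from $\{0,\dots,q^{13}-1\}$. For $\tau$ iterations, each member sends weight $q^{-5}w_-$ to each of its neighbors on the path $0,1,\dots,m$.
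> 3. **Drain.** For $T'=q^{19}$ iterations, member $0$ sends weight to member $m$, and no other weight moves. After $k$ of these iterations, member $m$ has weight $v_k=\big(\sqrt{w_-}+\frac k{T'}(\sqrt{w_+}-\sqrt{w_-})\big)^2$.
> 4. **Average** within the group, which restores all weights to $1$.

Steps 1 and 4 are column-stochastic maps, and they are folded into the mixing matrix of the preceding iteration. With heterogeneous data, we also rotate the assignment of members to physical nodes. Appendix A gives the details.

The push-sum weights serve two purposes. During Relax, the heavy member $0$ barely moves, so it pins one end of the chain at $a$. During Drain, a one-way link lets the free end absorb almost all the weight, slowly enough that its loss barely rises.

## 4. Theoretical Guarantees

We begin with the ring and a one-dimensional block. The result is deterministic. The gradient errors it allows may come from noise, heterogeneity, or interactions between blocks.

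**Theorem 1.** *Let $u$ be a unit vector, and let $\varphi:\mathbb R\to\mathbb R$ be $L$-smooth, with $\varphi(y^*)=0$ and $\varphi(y)\ge\mu(y-y^*)^2$ for some $\mu>0$. Suppose that the numbers $\langle u,\mathsf x_g\rangle$ lie in $[y^*-D,y^*+D]$, with at least one on each side of $y^*$. Fix $r\in(0,D]$ and $\lambda\ge LD/(\mu r)$. Run SGP on the directed ring with*

$$
\gamma=\frac1{2^{11}\lambda^3L},\qquad M\ge100\lambda^{9/4},\qquad K\ge \frac n{\gamma L}.
$$

*If $|\langle u,g_i^{(k)}\rangle-\varphi'(\langle u,z_i^{(k)}\rangle)|\le\mu r/6$ for all $i$ and all $k<K$, then every node satisfies $|\langle u,z_i^{(K)}\rangle-y^*|\le r$.*

All proofs are in Appendix B. Theorem 1 places no restriction on the number of local minima of $\varphi$.

To apply it, let $f(x)=\sum_{j=1}^d\varphi_j(\langle u_j,x\rangle)$ for an unknown orthonormal basis, with each $\varphi_j$ as above and $|y_j^*|\le R$. Draw $N=\lceil6\log(4d/\rho)\rceil$ independent seeds from $\mathcal N(0,R^2I)$. A standard Gaussian exceeds $1$ with probability greater than $1-e^{-1/6}$. By a union bound, with probability at least $1-\rho$ the condition on the seeds holds for all $j$, with $D=R(1+\sqrt{2\log(4dN/\rho)})$. Hence

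$$
n=O\big(\lambda^{9/4}\log(4d/\rho)\big),\qquad K=O\big(\lambda^{21/4}\log(4d/\rho)\big) \tag{2}
$$

suffice to bring every hidden coordinate of every node within $r$ of the global minimizer.

We now turn to a subspace $V$ of any dimension, with projection $\Pi$, under three assumptions.

1. (Smooth block) There is an $L$-smooth function $\varphi:V\to\mathbb R$ with $\min\varphi=0$ such that $\|\Pi\nabla f(x)-\nabla\varphi(\Pi x)\|\le\beta$ for all $x$.
2. (Bounded variance) $\frac1n\sum_i\mathbb E\|\Pi(\nabla F_i(x;\xi_i)-\nabla f(x))\|^2\le\nu^2$ for all $x$.
3. (Growth) $\varphi(y)\ge\mu(\|y\|^2-R^2)$ for all $y\in V$, where $0<\mu\le L$.

The blocks in (1) have $\beta=0$, and $\beta>0$ allows weak interactions. For $V=\mathbb R^d$, Assumptions 1 and 2 follow from the smoothness and variance assumptions of Assran et al., with $\nu^2=\sigma^2+\zeta^2$ in their notation. Assumption 3 holds for a nonnegative loss with weight decay, and it permits many global minimizers.

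**Theorem 2.** *Let $\varepsilon\in(0,1]$ and $q\ge C(L/\mu)(\log N)/\varepsilon$. SGP with Algorithm 1 stops after $K\le q^{20}$ iterations. For any seeds, any subspace satisfying Assumptions 1–3, and every node $i$,*

$$
\mathbb E\,\varphi(\Pi z_i^{(K)})\le\min_g\varphi(\Pi\mathsf x_g)+\varepsilon\Big(\max_g\varphi(\Pi\mathsf x_g)+\mu R^2+\frac{\nu^2+q^7\beta^2}L\Big).
$$

The schedule does not depend on $V$, so the bound holds for all blocks at once. Summing over the blocks shows that every node competes with the best of the $N^B$ recombinations. With random seeds, that recombination is nearly optimal.

**Theorem 3.** *Let $f$ have the form (1). Suppose that each block has dimension at most $s$ and satisfies Assumptions 1–3 with $\beta=0$ and common $L,\mu,R,\nu$. For $\varepsilon\in(0,1/2]$, draw*

$$
N=1+\big\lceil(100/\varepsilon)^{s/2}\log(1/\varepsilon)\big\rceil
$$

*independent seeds from $\mathcal N(0,R^2I/s)$, and take $q=\lceil C(L/\mu)s\log^2(2/\varepsilon)/\varepsilon\rceil$. After at most $q^{20}$ iterations on $q^3N$ nodes, every node satisfies*

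$$
\mathbb Ef(z_i^{(K)})-f^*\le C\varepsilon B\,(LR^2+\nu^2/L).
$$

Neither the number of nodes nor the number of iterations depends on $d$ or $B$. For bounded $s$, replacing $\varepsilon$ by $\varepsilon/B$ gives absolute accuracy at polynomial cost. A factor of order $\varepsilon^{-s/2}$ in the total work is unavoidable even for one block, by the classical hidden-bump argument (Nemirovski & Yudin, 1983).

Finally, consider exact averaging. With isotropic Gaussian gradient noise, AllReduce SGD has the form

$$
x^{(k+1)}=x^{(k)}-\gamma_k\nabla f(x^{(k)})+s_k\xi^{(k)},\qquad x^{(0)}=0, \tag{3}
$$

where the $\xi^{(k)}\sim\mathcal N(0,I)$ are independent. We allow any deterministic sequences $\gamma_k\in[0,1)$ and $s_k\ge0$. This covers every number of nodes, every batch-size schedule, and injected noise with any heating or cooling schedule. Taking $\gamma_0=0$ covers Gaussian initialization.

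For small $\delta>0$, put $y^*=1+4\delta$. Let $\psi$ equal $-1$ on $(-\infty,\delta]$, equal $y^*$ on $[2\delta,\infty)$, and be linear in between. For any orthonormal basis, define

$$
\varphi'(y)=y-\psi(y),\qquad\varphi(y^*)=0,\qquad f(x)=\sum_{j=1}^d\varphi(\langle u_j,x\rangle). \tag{4}
$$

Here $f^*=0$ and $L=2/\delta+3$, so the allowed step-sizes extend far beyond $2/L$.

**Theorem 4.** *If $\delta\le c$ and $K\le e^{c/\delta}$, then every recursion (3) on the objective (4) satisfies*

$$
\Pr\big[f(x^{(K)})\le\delta^2d/128\big]\le e^{-\delta d/512}.
$$

**Corollary 5.** *Let $d$ be large, take $\delta=d^{-1/2}$ in (4), and let each sampled gradient have noise $\mathcal N(0,I)$.*

*(a) SGP on the directed ring reaches $f\le1/d$ at every node with probability at least $1-1/d$. It uses $\mathrm{poly}(d)$ nodes, iterations and samples.*

*(b) Take any collection of runs of (3), each with its own schedule, with at most $e^{c\sqrt d}$ iterates in total. With probability at least $1-e^{-c\sqrt d}$, every iterate of every run has $f>1/128$.*

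## 5. Related Work

Most non-convex theory for gossip concerns stationary points. Lian et al. (2017) and Assran et al. (2019) established linear speedup. Liang et al. (2023) obtained nearly optimal rates for static column-stochastic mixing, and Tyurin (2026) studies optimal time under bandwidth constraints. These results do not address which stationary point is found.

Swenson et al. (2020) prove convergence to local minima. Zhu et al. (2023) and Wang & Johansson (2026) relate disagreement to a preference for flat minima. Global guarantees for decentralized methods have been obtained by annealing (Swenson et al., 2019). Langevin dynamics also acts separately on hidden blocks, but its relaxation time is exponential in the ratio of barrier height to temperature (Holley et al., 1989). Theorem 4 shows that no choice of noise levels in (3) avoids an exponential cost. Our upper bounds do not rely on noise to cross barriers.

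Coupling local optimizers to obtain better minima was proposed by Suykens et al. (2001); see also Boffi & Slotine (2018). Invasion by the lower well is classical for bistable reaction–diffusion equations (Fife & McLeod, 1977), and it underlies threshold saturation in coding theory (Kudekar et al., 2011). The proof of Theorem 1 is a quantitative, discrete form of the subsolution method of Aronson & Weinberger (1978). Lemma 6 is a discrete form of energy conservation along a stationary profile, and it is related to the shift argument of Yedla et al. (2014). Our contribution is to turn this mechanism into a polynomial-time algorithm for hidden blocks, including vector-valued blocks, for which no comparison principle is available.

Partition crossover (Whitley et al., 2009) and fusion moves (Lempitsky et al., 2010) combine the best parts of two solutions, using known variables and known interactions. Leng et al. (2023) proposed rotated separable objectives as candidates for quantum advantage and solved a family of them with $\tilde O(d^3)$ quantum queries. Herman et al. (2025) study block-separable objectives and also give classical algorithms designed around that structure. SGP never learns the structure, and it uses only linear combinations of its seeds and gradients, with coefficients fixed in advance.

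## 6. Conclusion

Disagreement between nodes lets gossip compare models and combine their best parts. This gives SGP polynomial-time global guarantees and an exponential advantage over AllReduce SGD on the objectives (4).

The results are theoretical. The exponents in Theorem 2 are large and have not been optimized. Global optimality at polynomial cost requires small orthogonal blocks that interact at most weakly, and we do not claim that neural network losses have this form. The lower bound concerns recursion (3), and does not cover momentum, adaptive schedules or local SGD. Whether a static topology can recombine blocks of dimension two or more remains open.

# Supplementary Material

## A. Communication Topology

**Spread.** Let $t_i=(1-i/q^2)_+$, and let $\bar w_i\in\{w_+,w_-\}$ be the target weight of member $i$. This member receives weight $t_i\bar w_i/M$ from each member of group $g-2^j$, and weight $(1-t_i)\bar w_i/M$ from each member of its own group. Every sender has weight $1$ and distributes $\sum_i\bar w_i/M=1$. The map is therefore column stochastic, and it produces the required models.

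**Relax and Drain.** During Relax, equal weights cross each edge in both directions, so all weights stay fixed. During Drain, member $0$ has weight $w_++w_--v_k$. Since $v_k$ is convex in $k$,

$$
w_++w_--v_k\ge v_{T'-k}\ge w_-. \tag{5}
$$

**Rotation.** Identify the $n$ pairs (group, member) with $\mathbb Z_n$. Draw independent uniform offsets $o_k\in\mathbb Z_n$ in advance, and let node $i+o_k$ act as member $i$ in iteration $k$. Seeds are assigned according to $o_0$. If Algorithm 1 prescribes the matrix $Q^{(k)}$, the nodes use

$$
p^{(k)}_{i+o_{k+1},\,j+o_k}=Q^{(k)}_{ij},
$$

which is again column stochastic. Except in the $\lceil\log_2N\rceil+1$ iterations that contain Spread or Average, each node sends at most three messages. Rotation is unnecessary when all nodes have the same data distribution.

## B. Proofs of Theoretical Guarantees

Section B.1 bounds the effects of Relax and Drain. Section B.2 combines them into a bound for one stage. Section B.3 proves the main results.

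**Preliminary results.** In Sections B.1 and B.2, and in the proof of Theorem 2, we divide the loss by $L$, so that $L=1$. We project all models and gradients onto $V$, which commutes with mixing. Put

$$
\chi=1/\mu,\qquad\omega=\nu^2+q^7\beta^2,
$$

and assume $q\ge16\chi$.

The offset $o_k$ is independent of the members' models at iteration $k$. So a member with projected model $y$ receives the projected gradient

$$
g=\nabla\varphi(y)+e+\xi,\qquad\|e\|\le\beta,\quad\mathbb E_k\xi=0,\quad\mathbb E_k\|\xi\|^2\le\nu^2. \tag{6}
$$

Here $\mathbb E_k$ conditions on the past, and $e$ is determined by the past. We never use independence between members.

Smoothness, nonnegativity and Assumption 3 give

$$
\|\nabla\varphi(y)\|^2\le2\varphi(y),\qquad
\varphi(y+v)\le(1+\tfrac1q)\varphi(y)+q\|v\|^2,\qquad
\|y\|^2\le R^2+\chi\varphi(y). \tag{7}
$$

Next, let $y^+=y-hg+v$, where $0<h\le1/4$ and $v$ is any random vector. Then

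$$
\mathbb E\varphi(y^+)\le\mathbb E\varphi(y)+2h\beta^2+h^2\nu^2+\frac2h\mathbb E\|v\|^2. \tag{8}
$$

To see this, start from $\varphi(y^+)\le\varphi(y)+\langle\nabla\varphi,v-hg\rangle+h^2\|g\|^2+\|v\|^2$, and use

$$
-h\langle\nabla\varphi,e\rangle\le\tfrac h4\|\nabla\varphi\|^2+h\beta^2,\qquad
\langle\nabla\varphi,v\rangle\le\tfrac h4\|\nabla\varphi\|^2+\tfrac1h\|v\|^2,
$$

together with $\mathbb E_k\|g\|^2\le2\|\nabla\varphi\|^2+2\beta^2+\nu^2$. The resulting coefficient of $\|\nabla\varphi\|^2$ is $2h^2-h/2\le0$.

**Matrix representation.** Fix one group and one stage, and condition on the history before that stage. Let $a,b$ be the two projected parents, and set

$$
\Gamma=R^2+\chi\big(\varphi(a)+\varphi(b)+\omega\big),\qquad
\kappa=q^4,\quad\eta=q^{-9},\quad\eta_0=q^{-18},\quad T=q^{13}.
$$

By (7), $\|a-b\|^2\le4\Gamma$. Let $Y=(y_0,\dots,y_m)$ collect the models, let $\Lambda$ be the Laplacian of the path, and let $H=\mathrm{diag}(\eta_0,\eta,\dots,\eta)$ collect the step-sizes $\gamma/\bar w_i$. With gradients stacked in the same way, a Relax iteration is

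$$
Y^+=(I-\kappa H\Lambda)(Y-Hg).
$$

Define the energy of the chain and its gradient by

$$
\mathcal E(Y)=\sum_{i=0}^m\varphi(y_i)+\frac\kappa2\sum_{i=1}^m\|y_i-y_{i-1}\|^2,\qquad G=\nabla\mathcal E(Y).
$$

The iteration then becomes

$$
Y^+=Y-H(G+\xi+\tilde e),\qquad\tilde e=e-\kappa\Lambda Hg. \tag{9}
$$

### B.1. Important Upper Bounds

The first lemma says that the free end of a chain near equilibrium is nearly its lowest point.

**Lemma 6.** *For every $Y$,*

$$
\varphi(y_m)\le\min_j\varphi(y_j)+\frac12\sum_{i=1}^m\|G_i\|^2+\frac2\kappa\mathcal E(Y).
$$

*Proof.* Let $d_i=y_i-y_{i-1}$ and $d_{m+1}=0$. For $i\ge1$ we have $G_i=\nabla\varphi(y_i)+\kappa(d_i-d_{i+1})$. By smoothness,

$$
\begin{aligned}
\varphi(y_i)-\varphi(y_{i-1})
&\le\langle G_i,d_i\rangle-\kappa\langle d_i-d_{i+1},d_i\rangle+\tfrac12\|d_i\|^2\\
&\le\tfrac12\|G_i\|^2+\|d_i\|^2-\tfrac\kappa2\big(\|d_i\|^2-\|d_{i+1}\|^2\big).
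\end{aligned}
$$

Sum over $i=j+1,\dots,m$. The last terms telescope to $-\frac\kappa2\|d_{j+1}\|^2\le0$, and $\sum_i\|d_i\|^2\le2\mathcal E/\kappa$. ∎

**Lemma 7.** *At the end of Relax,*

$$
\mathbb E\,\mathcal E\le CM\Gamma,\qquad
\mathbb E\varphi(y_0)\le\varphi(a)+\frac{C\Gamma}q,\qquad
\mathbb E\varphi(y_m)\le\min\{\varphi(a),\varphi(b)\}+\frac{C\Gamma}q .
$$

*Proof.* Imagine that Relax runs for all $T$ iterations, and read its state at the independent time $\tau$.

*Initial energy.* On the segment from $a$ to $b$, smoothness gives $\varphi\le\varphi(a)+\varphi(b)+\|a-b\|^2/8$. At most $q^2$ members start away from $b$, and the quadratic part of $\mathcal E$ equals $q^2\|a-b\|^2/2$. Hence

$$
\mathcal E_0\le M\big(\varphi(b)+C\Gamma/q\big).
$$

*Descent.* We have $\|\kappa\Lambda H\|\le4q^{-5}$. By (6) and (7), $\mathbb E_k\|g\|^2\le4\mathcal E_k+2M\beta^2+M\nu^2$. Therefore

$$
\mathbb E_k\|\tilde e\|^2\le C\big(q^{-10}\mathcal E_k+q^{-7}M\omega\big). \tag{10}
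$$

Write $\|X\|_H^2=\langle X,HX\rangle$. Since $\mathcal E$ is $5\kappa$-smooth, (9) gives

$$
\mathcal E_{k+1}\le\mathcal E_k-\langle G,H(G+\xi+\tilde e)\rangle+\tfrac{15}2\kappa\eta\big(\|G\|_H^2+\|\xi\|_H^2+\|\tilde e\|_H^2\big).
$$

Use $\frac{15}2\kappa\eta\le\frac14$ and $|\langle G,H\tilde e\rangle|\le\frac14\|G\|_H^2+\|\tilde e\|_H^2$ to obtain

$$
\mathbb E_k\mathcal E_{k+1}\le(1+C\eta q^{-10})\mathcal E_k-\tfrac12\|G^{(k)}\|_H^2+C\eta q^{-5}M\omega .
$$

Since $\eta T=q^4$, iterating shows that $\mathbb E\mathcal E_k\le CM\Gamma$ for $k\le T$. Substituting this bound back and summing gives

$$
\mathbb E\mathcal E_k+\frac12\sum_{l<k}\mathbb E\|G^{(l)}\|_H^2\le M\big(\varphi(b)+C\Gamma/q\big),\qquad k\le T. \tag{11}
$$

*The pinned end.* By (9),

$$
y_0^{(k)}-a=-\eta_0\sum_{l<k}\big(G_0^{(l)}+\xi_0^{(l)}+\tilde e_0^{(l)}\big).
$$

Apply Cauchy–Schwarz to the first and third sums, and orthogonality of martingale increments to the second. By (10), (11) and $\eta_0T=q^{-5}$,

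$$
\mathbb E\|y_0^{(k)}-a\|^2\le C\big(\eta_0TM\Gamma+\eta_0^2T\nu^2+(\eta_0T)^2\Gamma\big)\le C\Gamma/q^2 .
$$

Now (7) gives the claimed bound on $\mathbb E\varphi(y_0)$.

*The free end.* At time $\tau$, (11) bounds the expectations of the two error terms in Lemma 6 by $CM\Gamma/(\eta T)$ and $CM\Gamma/\kappa$. Both are $C\Gamma/q$. Finally, $\min_j\varphi(y_j)$ is at most $\varphi(y_0)$, and it is also at most $\mathcal E/M$. The first inequality gives the comparison with $\varphi(a)$. The second, with (11), gives the comparison with $\varphi(b)$. ∎

**Lemma 8.** *At the end of Drain,*

$$
\mathbb E\varphi(y_m)\le\min\{\varphi(a),\varphi(b)\}+C\Gamma/q,\qquad
\mathbb E\|y_i\|^2\le Cq^4\Gamma\quad\text{for all }i.
$$

*Proof.* Put $h_k=\gamma/v_{k+1}\le\eta$. Comparison with an integral gives

$$
\sum_{k<T'}h_k\le\frac{\gamma T'}{\sqrt{w_-w_+}}=q^{11/2},
\qquad\text{so}\qquad
\sum_{k<T'}(2h_k\beta^2+h_k^2\nu^2)\le\frac{C\omega}q. \tag{12}
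$$

Sending weight does not change the sender's model. Thus member $0$ runs plain SGD, and by (5) its step-sizes are bounded by the $h_k$ in reverse order. By (8), (12) and Lemma 7, $\mathbb E\varphi(y_0)\le\varphi(a)+C\Gamma/q$ throughout Drain. Since $\chi\le q$, (7) gives $\mathbb E\|y_0\|^2\le C\Gamma$ throughout.

Member $m$ follows

$$
y_m^{(k+1)}=y_m^{(k)}-h_kg+\theta_k\big(y_0^{(k+1)}-y_m^{(k)}\big),\qquad\theta_k=1-v_k/v_{k+1}.
$$

Since $v_{k+1}-v_k\le2\sqrt{v_{k+1}w_+}/T'$, we have

$$
\frac{\theta_k^2}{h_k}\le\frac{4w_+}{\gamma T'^2}=\frac4{qT'}.
$$

Write $\Phi_k=\mathbb E\varphi(y_m^{(k)})$. Then (7) and (8) give

$$
\Phi_{k+1}\le\Big(1+\frac{16\chi}{qT'}\Big)\Phi_k+\frac{C\Gamma}{qT'}+2h_k\beta^2+h_k^2\nu^2 .
$$

By (12), $\Phi_{T'}\le e^{16\chi/q}(\Phi_0+C\Gamma/q)$. Lemma 7 implies $\chi\Phi_0\le C\Gamma$, so $\Phi_{T'}\le\Phi_0+C\Gamma/q$. This proves the first claim, and (7) gives $\mathbb E\|y_m\|^2\le C\Gamma$.

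Each remaining member runs SGD with step-size $\eta$. By (8) and Lemma 7, it ends with

$$
\mathbb E\varphi(y_i)\le CM\Gamma+T'(2\eta\beta^2+\eta^2\nu^2)\le Cq^3\Gamma.
$$

Apply (7) once more. ∎

### B.2. Towards the Proof of the Main Theorems

**Lemma 9.** *For an absolute constant $C_0$, the common model $\bar y$ at the end of the stage satisfies*

$$
\mathbb E\varphi(\bar y)\le\min\{\varphi(a),\varphi(b)\}+C_0\Gamma/q.
$$

*Proof.* After Drain, member $m$ has weight $w_+$ and every other member has weight $w_-\le q^{-6}$. Thus

$$
\bar y-y_m=\frac{w_-}M\sum_{i<m}(y_i-y_m).
$$

Lemma 8 gives $\mathbb E\|\bar y-y_m\|^2\le Cq^{-8}\Gamma$. The claim follows from the second inequality in (7) and the first bound in Lemma 8. ∎

### B.3. Proofs of Main Theorems

#### Proof of Theorem 1

Translate so that $y^*=0$, and write $y_i^{(k)}=\langle u,z_i^{(k)}\rangle$. By symmetry it suffices to prove $y_i^{(K)}\ge-r$. Note that $\mu\le L/2$. Set

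$$
\alpha=\frac{\mu r}2,\qquad D'=2D\sqrt{L/\mu},\qquad A=2\sqrt L\,D',\qquad h=\sqrt{2\gamma}=\frac1{32\lambda^{3/2}\sqrt L}.
$$

Since $(L/\mu)^{3/2}D/r\le\lambda^{3/2}$, we have

$$
LAh\le\alpha/4,\qquad\sqrt{2D'/\alpha}\le91\lambda^{9/4}h\le(M-2)h. \tag{13}
$$

The map $S(y)=y-\gamma\varphi'(y)$ is nondecreasing, and the hypothesis on the gradients gives

$$
y_i^{(k+1)}\ge\tfrac12\big(S(y_i^{(k)})+S(y_{i-1}^{(k)})\big)-\gamma\alpha/3. \tag{14}
$$

*A floor.* We have $\varphi(-D')-\varphi(-D)\ge\frac72LD^2$. By the mean value theorem, some $\underline y\in[-D',-D]$ has $\varphi'(\underline y)\le-\mu D\le-\alpha/3$. Induction with (14) shows that $y_i^{(k)}\ge\underline y\ge-D'$ for all $i$ and all $k\le K$.

*A bump.* Let $\hat y$ minimize $\varphi(y)+2\alpha y$. Then $\varphi'(\hat y)=-2\alpha$. Also $\mu\hat y^2+2\alpha\hat y\le0$, so $\hat y\in[-r,0]$. Let $U:\mathbb R\to\mathbb R$ solve

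$$
U''=\varphi'(U)+\alpha,\qquad U(0)=\hat y,\quad U'(0)=0 .
$$

The solution is global and even. Integrating once, and using the minimality of $\hat y$,

$$
\tfrac12(U')^2=\varphi(U)-\varphi(\hat y)+\alpha(U-\hat y)\ge\alpha(\hat y-U).
$$

Since $U''(0)=-\alpha$, the function $U$ falls below $\hat y$ for small $p>0$, and the display prevents $U'$ from vanishing afterwards. Integrating the inequality bounds $U$, while the equality and $\varphi(U)\le LU^2/2$ bound $U'$:

$$
U(p)\le-\alpha p^2/2,\qquad|U'(p)|\le\sqrt L\,|U(p)|. \tag{15}
$$

*Sliding the bump.* Extend $y_i^{(k)}$ periodically to $i\in\mathbb Z$. Number the nodes so that node $0$ is central in an arc whose initial value is nonnegative. Fix $v$ with $|v|\le\gamma Lh$. We claim that

$$
y_i^{(k)}\ge U\big(h(2i-k)-vk\big)\qquad\text{for all }i\in\mathbb Z,\ k\le K. \tag{16}
$$

For $k=0$, this holds on the arc because $U\le0$. Off the arc, $|2hi|\ge(M-2)h$, so $U(2hi)\le-D'$ by (13) and (15).

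Assume (16) at time $k$, and put $p=h(2i-k-1)-vk$. We must show that $y_i^{(k+1)}\ge U(p-v)$. If $U(p-v)\le-D'$, the floor gives this.

Otherwise, (15) and Grönwall's inequality give $|U|\le2D'$ and $|U'|\le A$ within distance $2h$ of $p-v$. This interval contains $p$ and $p\pm h$, and $U''$ is $LA$-Lipschitz on it. Since $h^2/2=\gamma$,

$$
\begin{aligned}
\tfrac12\big(U(p+h)+U(p-h)\big)&\ge U(p)+\gamma U''(p)-\gamma LAh/3,\\
\varphi'(U(p\pm h))&\le\varphi'(U(p))+LAh,\\
U(p)&\ge U(p-v)-\gamma LAh .
\end{aligned}
$$

The induction hypothesis says that $y_i^{(k)}\ge U(p+h)$ and $y_{i-1}^{(k)}\ge U(p-h)$. Inserting these bounds in (14), and using (13),

$$
y_i^{(k+1)}\ge U(p-v)+\gamma\big(\alpha-\tfrac73LAh-\tfrac13\alpha\big)\ge U(p-v).
$$

This proves (16).

Each node has a representative $i\in\mathbb Z$ with $|2i-K|\le n$. The choice $v=h(2i-K)/K$ is allowed, because $K\ge n/(\gamma L)$. It gives $y_i^{(K)}\ge U(0)\ge-r$. ∎

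#### Proof of Theorem 2

Let $J=\lceil\log_2N\rceil$. The number of iterations is at most $1+J(q^{13}+q^{19})\le q^{20}$.

Let $e_{g,j}$ be the expected value of $\varphi$ at the common model of group $g$ after $j$ stages. In the first iteration, the average gradient of a group satisfies (6). So (8) gives $e_{g,0}\le\varphi(\Pi\mathsf x_g)+C\omega/q$.

Put $S_j=R^2+\chi\omega+2\chi\max_ge_{g,j}$. By Lemma 9 and concavity of the minimum,

$$
e_{g,j+1}\le\min\{e_{g,j},\,e_{g-2^j,j}\}+C_0S_j/q .
$$

Hence $S_{j+1}\le(1+2C_0\chi/q)S_j$. Since $q\ge2C_0\chi J$, we get $S_j\le3S_0$ for all $j\le J$.

Every residue modulo $N$ is a sum of distinct powers $2^j$ with $j<J$. Unrolling the recursion therefore yields

$$
e_{g,J}\le\min_{g'}e_{g',0}+3C_0JS_0/q .
$$

Finally, $S_0\le C\chi\big(\mu R^2+\omega+\max_g\varphi(\Pi\mathsf x_g)\big)$. Use the lower bound on $q$ and undo the normalization $L=1$. ∎

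#### Proof of Theorem 3

Fix a block and a minimizer $y^*$ of its function $\varphi$. Assumption 3 gives $\|y^*\|\le R$. If $R=0$, all seeds are optimal and Theorem 2 applies directly, so assume $R>0$.

Pad the projected seed to dimension $s$ with independent Gaussian coordinates of the same variance. This can only increase its distance to $y^*$. On the ball of radius $\sqrt\varepsilon R$ around $y^*$, its density is at least $(s/(2\pi R^2))^{s/2}e^{-2s}$. That ball contains a cube of volume $(4\varepsilon R^2/s)^{s/2}$. So each seed lands in the ball with probability at least $(\varepsilon/100)^{s/2}$, and then $\varphi\le\varepsilon LR^2/2$.

The probability that seeds $2,\dots,N$ all miss is at most $\varepsilon$. The first seed is independent of them and satisfies $\mathbb E\varphi(\Pi\mathsf x_1)\le LR^2$. Thus

$$
\mathbb E\min_g\varphi(\Pi\mathsf x_g)\le\tfrac32\varepsilon LR^2 .
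$$

Next, $\mathbb E\exp\big(s\|\Pi\mathsf x_g\|^2/(4R^2)\big)\le2^{s/2}$. Jensen's inequality gives

$$
\mathbb E\max_g\|\Pi\mathsf x_g\|^2\le\frac{4R^2}s\log(2^{s/2}N).
$$

Since $\varphi(y)\le L(\|y\|^2+R^2)$, it follows that $\mathbb E\max_g\varphi(\Pi\mathsf x_g)\le CLR^2\log(2/\varepsilon)$.

Apply Theorem 2 conditionally on the seeds, with accuracy $\varepsilon/\log(2/\varepsilon)$. This is allowed because $\log N\le Cs\log(2/\varepsilon)$. Take expectations and sum over the blocks. ∎

#### Proof of Theorem 4

Integrating (4) gives

$$
\varphi(y)=\tfrac12(y-y^*)^2\ \ (y\ge2\delta),\qquad
\varphi(y)=\tfrac12(y+1)^2+\delta(1+2\delta)\ \ (y\le\delta). \tag{17}
$$

On $[\delta,2\delta]$, the function $\varphi$ is concave and at least $1/2$.

The coordinates $X_k=\langle u_j,x^{(k)}\rangle$, for $j=1,\dots,d$, are independent copies of one scalar recursion. We will show that

$$
\Pr[X_K\le\delta]\ge\delta/64. \tag{18}
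$$

Each coordinate with $X_K\le\delta$ contributes at least $\delta$ to $f$, so the Chernoff bound then proves the theorem.

*Brownian representation.* Let $a_k=\prod_{l<k}(1-\gamma_l)$ and $t_k=\sum_{l<k}s_l^2/a_{l+1}^2$. For a standard Brownian motion $W$, we may write

$$
X_{k+1}=(1-\gamma_k)X_k+\gamma_k\psi(X_k)+a_{k+1}\big(W(t_{k+1})-W(t_k)\big).
$$

Since $\psi\le y^*$, induction gives

$$
X_k\le y^*+a_kW(t_k). \tag{19}
$$

For $t\ge0$ define

$$
Z_k^t=a_k\big(W(\max\{t_k,t\})-W(t)\big),\qquad\pi(t)=\Pr\Big[\max_{k\le K}|Z_k^t|>1\Big].
$$

The maximum is continuous in $t$ and has no atom at $1$, so $\pi$ is continuous. Also $\pi(t)=0$ for $t\ge t_K$. Let $t^*$ be the largest $t$ with $\pi(t)\ge1/2$, or $0$ if there is none. Let $\tau$ be the first $k\le K$ with $t_k\ge t^*$ and $X_k\le0$, or $\infty$ if there is none.

*Entering the wrong well.* We claim that $\Pr[\tau\le K]\ge1/16$. If $t^*=0$, then $\tau=0$.

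Otherwise we use Nazarov's inequality (Chernozhukov et al., 2017). For a centered Gaussian vector in $\mathbb R^p$ whose variances are all at least $\sigma^2$, the largest coordinate falls in a given interval of length $\ell$ with probability at most $(\ell/\sigma)(\sqrt{2\log p}+2)$.

Take $\sigma^{-2}=2\log(16K)$. By a union bound, the probability that some $Z_k^{t^*}$ of variance below $\sigma^2$ exceeds $1$ in absolute value is at most $1/8$. Apply Nazarov's inequality to the remaining variables and their negatives. Their maximum lies in $(1,y^*]$ with probability at most $C\delta\log(16K)\le1/8$. Since $\pi(t^*)\ge1/2$,

$$
\Pr\big[\max_k|Z_k^{t^*}|>y^*\big]\ge1/4.
$$

By symmetry, some $Z_k^{t^*}$ is below $-y^*$ with probability at least $1/8$. Independently, $W(t^*)\le0$ with probability $1/2$. When both events occur, that index has $t_k>t^*$, and (19) gives $X_k\le0$. This proves the claim.

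*Staying there.* Condition on the history up to $\tau\le K$, and put $\widetilde W(t)=a_\tau(W(t)-W(t_\tau))$ for $t\ge t_\tau$. As long as $X_\tau,\dots,X_{k-1}\le\delta$, the recursion is linear, and

$$
X_k\le-1+\frac{a_k}{a_\tau}\big(1+\widetilde W(t_k)\big). \tag{20}
$$

With probability $\delta/(1+\delta)\ge\delta/2$, the process $\widetilde W$ hits $-1$ before $\delta$, at some time $t'>t^*$. By the strong Markov property, $\max_k|Z_k^{t'}|\le1$ then has conditional probability $1-\pi(t')\ge1/2$.

On these two events, the right side of (20) is at most $\delta$ when $t_k\le t'$. When $t_k>t'$, it equals $-1+Z_k^{t'}\le0$. By induction, $X_K\le\delta$. Multiplying the probabilities $1/16$, $\delta/2$ and $1/2$ gives (18). ∎

#### Proof of Corollary 5

By (17), $\varphi$ satisfies the hypotheses of Theorem 1 with $L=3/\delta$ and $\mu=\delta/12$, and $|y^*|\le2$. Apply (2) with $r=1/d$ and $\rho=1/(2d)$. Then $\lambda$, $n$ and $K$ are polynomial in $d$.

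With mini-batches of size $C(\mu r)^{-2}\log(dnK)$, all $dnK$ coordinate errors are at most $\mu r/6$ with probability at least $1-1/(2d)$. Every node then has $f\le dr^2/2\le1/d$, which proves (a).

Since $\delta^2d=1$ and $\delta d=\sqrt d$, part (b) follows from Theorem 4 and a union bound over all iterates. ∎
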